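# On the Rank and the Invertibility Threshold of Moving Window Regression Function Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local averaging estimate can regularize an inverse problem by discretization only through what it discards, that is, through its null space. We study this null space for the moving window estimate with bandwidth $h$, evaluated at $n$ random design points in $\mathbb R^d$, $d\ge2$. For every design density and fixed $h$, the normalized rank converges to the largest probability with which two coupled copies of the design variable can be at distance exactly $h$. For continuous positive densities on a convex body, small $h$ and $nh^d\to\infty$, the estimate is invertible with probability $e^{-\lambda_n}+o(1)$, where $\lambda_n\asymp n^{2-d}h^{-d(d-1)}$ is the expected number of pairs of equal rows. For such designs and nondegenerate noisy problems, the associated inversion method has risk at least of order $n$ at every small bandwidth.

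## 1 Introduction

Let an element $f^\dagger$ of a Hilbert space $H_1$ be observed through
$$Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $K$ is linear, the pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has distribution $\mu$ on $\mathbb R^d$, and the errors are square integrable with $\mathbf E\{\epsilon_i\mid X_i\}=0$. Kaltenbacher and Walk [9] turn local averaging weights $W^h_{n,i}$ into the inversion method
$$\hat f_n^h=(Q_n^hK)^\dagger\sum_iW^h_{n,i}Y_i,\qquad Q_n^hg=\sum_iW^h_{n,i}\,g(X_i), \tag{2}$$
where $\dagger$ denotes the generalized inverse. They prove convergence for partitioning weights, Volterra operators and uniform design. For the moving window weights
$$W^h_{n,i}(x)=\frac{1\{|x-X_i|\le h\}}{\sum_j1\{|x-X_j|\le h\}} \tag{3}$$
they discuss the approximation error [9, Remark 2] and leave stability open.

Whenever all data vectors can be interpolated, $\hat f_n^h$ depends on the weights only through the null space of $Q_n^h$ in $\mathbb R^n$. A cubic partition of a bounded set keeps about $h^{-d}$ of the $n$ dimensions. How many does a moving window keep?

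If the averages are recorded at $\mu$-almost every point, then for regular designs and small $h$ it keeps all of them, because each observation is visible as a jump (Section 2.7). Since $\mu$ is usually unknown, it is natural to record them at the design points only. Up to a scaling of its rows, $Q_n^h$ is then the matrix
$$A=\big(1\{|X_i-X_j|\le h\}\big)_{i,j\le n}. \tag{4}$$
Our aim is to determine the asymptotic rank of $A$ and the threshold for its invertibility.

The matrix $A$ is the identity plus the adjacency matrix of a random geometric graph. Call $i\ne j$ *twins* if rows $i$ and $j$ agree. Twins are a known source of the eigenvalue $-1$ of these graphs [7, 11], and Müller and Sereni [10] found the probability that there are none for uniform points in a square. This gives a necessary condition for invertibility; we show that it is asymptotically sufficient. The window is not a positive definite kernel, so the spectral arguments for smoothers in [4] do not give invertibility. Limit theorems for the spectrum such as [1] do not separate small eigenvalues from zero. We know of no published result identifying the rank of (4).

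For symmetric matrices with independent entries, invertibility is due to Costello, Tao and Vu [5], and rank formulas in terms of non-expanding sets appear in [6]. From this literature we take the exposure of the last vertex and the union bound over small supports. We also adapt the pinning of coordinates from [3], and the use of Fourier decay on spheres follows the theory of distance sets [2]. Two difficulties are specific to (4). Its $n^2$ entries are generated by only $n$ points. Moreover, when $h\to0$, null vectors supported in a small part of the domain have to be excluded at every intermediate scale.

## 2 Rank analysis

### 2.1 The main results

**Theorem 1.** *Let $d\ge2$ and let $\mu$ have a Lebesgue density.*

*(a) For fixed $h>0$, almost surely*
$$\frac{\operatorname{rank}A}{n}\to\max\,\mathbf P\{|X-X'|=h\}, \tag{5}$$
*where the maximum is over all couplings of $X\sim\mu$ and $X'\sim\mu$.*

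*(b) If $h=h(n)\to0$ and $nh^d\to\infty$, then $\operatorname{rank}A/n\to1$ almost surely.*

The exact result uses the following assumption.

**(D)** $\mu$ is supported on a convex body $\Omega$, on which it has a continuous, strictly positive density $p$.

Let $\tau_n$ be the number of twin pairs, let $\lambda_n=\mathbf E\tau_n$, and let $\omega_d$ be the volume of the unit ball.

**Theorem 2.** *Let $d\ge2$ and assume (D). There is $h_0>0$ such that the following holds whenever $h=h(n)\le h_0$ and $nh^d\to\infty$.*

*(a) $\mathbf P\{A\text{ is invertible}\}=e^{-\lambda_n}+o(1)$.*

*(b) If $\lambda_n$ is bounded, then with probability tending to one the vectors $e_i-e_j$, for the twin pairs $i<j$, form a basis of $\ker A$. The total variation distance of $\dim\ker A$ from a Poisson$(\lambda_n)$ variable tends to zero.*

*(c) $\lambda_n\asymp n^{2-d}h^{-d(d-1)}$, and if $h\to0$ then*
$$\lambda_n\sim\frac{d!\,\omega_d}{2(2\omega_{d-1})^d}\;n^{2-d}h^{-d(d-1)}\int_\Omega p^{2-d}. \tag{6}$$

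**Remark 1.** For $d\ge3$ the threshold is $h\asymp n^{-(d-2)/(d(d-1))}$. The usual bandwidth $h=cn^{-1/(d+2)}$ for Lipschitz regression [8, Theorem 5.2] gives $\lambda_n\asymp n^{(4-d)/(d+2)}$. At this bandwidth, the probability that the fitted values determine all raw responses tends to $0$ for $d=2,3$, to a number in $(0,1)$ for $d=4$, and to $1$ for $d\ge5$.

We use two published inequalities.

* (Kolmogorov–Rogozin [12].) For independent discrete real variables $Z_j$, every atom of $\sum_jZ_j$ has mass at most $C\big(\sum_j(1-\sup_x\mathbf P\{Z_j=x\})\big)^{-1/2}$.
* (Costello–Tao–Vu [5].) A real quadratic polynomial in $t$ independent fair $0$–$1$ variables, all of whose mixed coefficients are nonzero, takes any given value with probability at most $Ct^{-1/8}$.

From now on **all lengths are divided by $h$**. Put $k=nh^d$. The windows have radius one, and the points have density $(k/n)q$ with $q=p(h\,\cdot)$. For $v\in\mathbb R^n$ let
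$$f_v(z)=\sum_jv_j1\{|z-X_j|\le1\},\qquad\text{so that }(Av)_i=f_v(X_i).$$
For a set, $|\cdot|$ is its cardinality or volume. The support of a subspace of $\mathbb R^n$ is the union of the supports of its vectors; a generic vector attains it. We write "w.h.p." for "with probability tending to one".

### 2.2 Zero sets of window sums

Let $d\ge2$, $k\to\infty$ and $\log n=O(k)$. Move a chosen base point to the origin, and put $B_r=B(0,r)$ and $M_r=\{i:X_i\in B_r\}$. In this subsection we assume only that $q\le C$ and $\int_{B_1}q\ge c>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-m})$ for every $m$, uniformly in such $q$.

Let $\sigma$ be the measure $|a_1|\,dS(a)$ on the unit sphere $\mathbb S$, and let $\sigma^\pm$ be its restriction to $\{\mp a_1>0\}$. Since $d\ge2$, the Fourier transforms of these measures vanish at infinity. Convolution with $\sigma$ is therefore compact on $L^2$ functions with support in a fixed ball. Splitting into low and high frequencies also gives
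$$\langle f,\sigma*g\rangle\le\varepsilon\|f\|_2\|g\|_2+C_\varepsilon\|f\|_1\|g\|_1. \tag{7}$$

Let $\phi$ be the uniform density on the ball of radius $k^{-1/(2d)}$ about zero. For $S,T\subseteq[n]$ define
$$\rho_S=\frac1k\sum_{j\in S}\phi(\cdot-X_j),\qquad D_S=\sigma*\rho_S,\qquad [T,S]=\langle\rho_T,D_S\rangle=\frac1k\sum_{i\in T}(\phi*D_S)(X_i).$$
Bernstein's inequality on a fine grid shows that, for fixed $L$ and $\varepsilon$, w.o.p.
$$\sup_{B_L}|\rho_{[n]}-\phi*q|\le\varepsilon. \tag{8}$$
Thus w.o.p. $|M_L|\le C_Lk$, and all the functions $D_S1_{B_L}$ lie in one uniformly bounded compact subset of $L^2$.

The first lemma says that no choice of coefficients makes $f_v$ vanish on much of the region crossed by many of its spheres.

**Lemma 1.** *For fixed $L$ and $\varepsilon>0$, w.o.p.*
$$\int_{B_L\cap\{f_v=0\}}D_{\operatorname{supp}v}\le\varepsilon\qquad\text{for all }v\in\mathbb R^n. \tag{9}$$

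*Proof.* Only the points in $B_{L+2}$ matter. Condition on $M_{L+2}$. We may assume that there are at most $Ck$ such points, and they are i.i.d. with bounded density.

Fix $t>0$ and put $\ell=t/k$ and $u=(\ell,0,\dots,0)$. Let
$$\chi(y)=1_{B_1}(y+u)-1_{B_1}(y),\qquad\Delta^\pm=\{\chi=\pm1\},\qquad\Delta=\Delta^+\cup\Delta^-.$$
Up to $o(1)$ in total variation, $\ell^{-1}1_{\Delta^\pm}$ is the convolution of $\sigma^\pm$ with the uniform distribution on the segment $[-u,0]$. Hence the Fourier transforms of both $\ell^{-1}1_{\Delta^\pm}$ and $\ell^{-1}1_{\Delta^\pm}*\phi$ converge uniformly to that of $\sigma^\pm$.

*Step 1: perturbing the centres.* For complex $\zeta_j$ of modulus one, put $\psi_j(z)=\zeta_j^{\chi(z-X_j)}-1$ and $\psi_j'=\psi_j*\phi$. We claim that for fixed $\varepsilon'>0$ and fixed bounded $w$ supported in $B_L$, w.o.p.
$$\sup_\zeta\Big|\int w\Big(\prod_j(1+\psi_j)-\prod_j(1+\psi_j')\Big)\Big|\le\varepsilon'. \tag{10}$$
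As $|\Delta|\le C/k$, both integrals are $C$-Lipschitz in $\zeta$ for the maximum norm. It suffices to treat a net of $e^{O(k)}$ vectors $\zeta$.

Split the indices into $J$ batches of nearly equal size, and replace $\psi_j$ by $\psi'_j$ one batch at a time. At each step, the product $F$ of $w$ and the factors from the other batches is bounded by $\|w\|_\infty$ and is independent of the current batch.

Let $\nu(z)$ count the sets $X_j+\Delta$ of the current batch that contain $z$. With products and sums over this batch,
$$\Big|\prod(1+\psi_j)-1-\sum\psi_j\Big|\le4(\nu-1)_+.$$
The same holds for the $\psi'_j$ if the right side is averaged over independent displacements of the centres with density $\phi$. The integrals of these two bounds over $B_L$ do not depend on $\zeta$. They have mean $O(J^{-2})$ and change by $O(1/k)$ when one point is moved. By McDiarmid's inequality they are $O(J^{-2})$ w.o.p. Their total over all batches is $O(1/J)$, which is small for large fixed $J$.

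The linear terms contribute at most $2\sum_jH(X_j)$, where
$$H(x)=\sum_\pm\Big|\int F(z)\,(1_{\Delta^\pm}-1_{\Delta^\pm}*\phi)(z-x)\,dz\Big|.$$
We have $kH\le C$, and Plancherel's theorem gives $\|kH\|_2=o(1)$ uniformly in $F$. So for every fixed $\Lambda$ and $\eta>0$, conditionally on the other batches,
$$\mathbf P\Big\{\sum_jH(X_j)>\eta\Big\}\le e^{-\Lambda\eta k}(1+o(1))^{Ck}.$$
For large $\Lambda$ this beats the size of the net, which proves (10).

*Step 2: increments rarely vanish.* Put $\zeta_j=e^{\mathrm i\theta v_j}$ and take the mean over $\theta\in\mathbb R$. The first product in (10) becomes $1\{f_v(z+u)=f_v(z)\}$. The second becomes the probability of this equality after independent displacements of the centres. With $S=\operatorname{supp}v$ and $\tilde D=\ell^{-1}1_\Delta*\rho_S$, the Kolmogorov–Rogozin inequality bounds this probability by $C(t\tilde D(z))^{-1/2}$.

Now $\|\tilde D-D_S\|_{L^2(B_L)}=o(1)$ uniformly in $S$. Let $w$ run through a finite net of the compact set containing $D:=D_S1_{B_L}$. We obtain, w.o.p. for all $v$,
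$$\int D(z)\,1\{f_v(z+u)=f_v(z)\}\,dz\le C_Lt^{-1/2}, \tag{11}$$
with $C_L$ independent of $t$.

*Step 3: from increments to values.* Let $Z=\{f_v=0\}$. For every integer $m$,
$$\sum_{j=1}^m1_Z(z+ju)\le1+\sum_{j<j'\le m}1_Z(z+ju)1_Z(z+j'u).$$
Integrate against $D$. By compactness, translating $D$ by $ju$ changes it by $o(1)$ in $L^1$. Applying (11) with $t,2t,\dots,mt$ gives $\int_ZD\le C_L/m+C_Lmt^{-1/2}+o(1)$. Choose $m$ large and then $t$ large. ∎

For $I,R\subseteq[n]$ let
$$N(I,R)=\{v:\operatorname{supp}v\subseteq I,\ (Av)_i=0\text{ for }i\in R\},$$
and let $S(I,R)$ be its support. Let $T(I,R)$ be the set of $i\notin I\cup R$ whose rows annihilate $N(I,R)$. Call $(I,R)$ *$L$-admissible* if $I$ contains all indices outside $M_L$ and $R$ contains all but at most one of them.

**Lemma 2.** *For fixed $L$ and $\varepsilon>0$, w.o.p.*
$$\max_{(I,R)\ L\text{-admissible}}[T(I,R),S(I,R)]\le\varepsilon. \tag{12}$$

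*Proof.* Condition on $M_L$, with $|M_L|\le Ck$. There are at most $(n+1)4^{|M_L|}=e^{O(k)}$ admissible pairs. Fix one and condition also on the points indexed by $I\cup R$. This determines $g=\phi*D_{S(I,R)}$ and the common zero set $Z\subseteq B_L$ of the functions $f_v$, $v\in N(I,R)$.

By (8), Lemma 1 and compactness, w.o.p. all pairs satisfy $g\le C$ on $B_L$ and $\int_Zg\le\varepsilon'$. For the fixed pair these two properties depend only on the conditioned points. The remaining points are i.i.d. with bounded density on $B_L$, and $[T,S]=k^{-1}\sum(g1_Z)(X_i)$, summed over them. When the two properties hold, the conditional probability of $[T,S]>\varepsilon$ is therefore at most $\exp(-\Lambda\varepsilon k+C_\Lambda\varepsilon'k)$. Choose $\Lambda$ large, then $\varepsilon'$ small, and sum over the pairs. ∎

### 2.3 The asymptotic rank

Call a deterministic sequence of samples with base points *regular* if the left sides of (8) and (12) tend to zero for every integer $L$. These bounds hold w.h.p. simultaneously for polynomially many (in $k$) base points, even if $L\to\infty$ and $\varepsilon\to0$ slowly enough. Hence any sequence of events with probabilities bounded away from zero contains samples that are regular for every choice among these base points. This reduces probability statements to statements about regular sequences, in which we pass to subsequences freely.

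Along a subsequence, index sets $S=S_n$ have a *profile* $\pi_S$, the local weak-$*$ limit of $\rho_S$. It satisfies $0\le\pi_S\le\pi$, where $\pi=\pi_{[n]}$ is the weak-$*$ limit of $q$. Also $|S\cap M_r|/k\to\int_{B_r}\pi_S$.

For a Borel set $E$ put $\Gamma(E)=\{\sigma*1_E>0\}$. By continuity of translation in $L^1_{\rm loc}$, we have $E+a\subseteq\Gamma(E)$ up to a null set for *every* $a\in\mathbb S$. Call $E$ *avoiding* if $|E\cap\Gamma(E)|=0$.

For $T\subseteq M_L$, compactness gives $[T,S]\to\langle\pi_T,\sigma*\pi_S\rangle$. So in a regular sequence, for $L$-admissible pairs,
$$T\subseteq T(I,R),\ S\subseteq S(I,R)\quad\Longrightarrow\quad\pi_T=0\text{ a.e. on }\Gamma(\{\pi_S>0\}). \tag{13}$$

**Lemma 3.** *In a regular sequence, let $I$ contain all indices outside $M_L$. Along a subsequence there is an avoiding set $E\subseteq B_L$ such that, for all integers $1\le r\le L-1$,*
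$$\limsup\frac1k\dim\big(N(I,I)|_{M_{r+1}}\big)\le\int_{E\cap B_{r+1}}\pi_I-\int_{\Gamma(E)\cap B_r}\pi_I. \tag{14}$$
*Here $|_{M_{r+1}}$ denotes restriction to the coordinates in $M_{r+1}$.*

*Proof.* If $i$ lies in the support of the kernel of a symmetric matrix, then row $i$ is a combination of the other rows. Deleting row and column $i$ therefore leaves exactly the null vectors with $v_i=0$.

Fix $\delta>0$ and start with the principal submatrix on $I$. As long as the support $S$ of the current kernel contains an index $i\in M_L$ with $(\phi*D_S)(X_i)\ge\delta$, delete such an index. If $P$ is the set deleted so far, the current kernel is
$$N(I\setminus P,I\setminus P)=\{v\in N(I,I):v|_P=0\},\qquad\text{and}\qquad P\subseteq T(I\setminus P,I\setminus P).$$

For large $n$ the procedure stops within $\delta k$ steps. Otherwise, divide the initial steps into $J$ blocks of length $\lfloor\delta k/J\rfloor$. The supports decrease, so during some block $T$ the support passes from $S'$ to $S$ while losing at most $Ck/J$ indices of $M_{L+2}$. By construction, $[T,S']\ge\delta^2/J-o(1)$. Regularity gives $[T,S]\to0$, and (7) gives $[T,S'\setminus S]\le C\varepsilon/J+C_\varepsilon/J^2$. This is a contradiction for small $\varepsilon$ and large $J$.

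Let $\delta\to0$ slowly. We obtain $I'=I\setminus P$ with $|P|=o(k)$ such that the support $S$ of $N'=N(I',I')$ satisfies $[S\cap M_L,S]\to0$. Put $E=\{\pi_S>0\}\cap B_L$. Then $E$ is avoiding, and $\pi_S=0$ a.e. on $\Gamma(E)\cap B_L$.

Let $U=(I'\setminus S)\cap M_r$, and let $U_0\subseteq U$ index a row basis of the submatrix $U\times(S\cap M_{r+1})$. This submatrix annihilates $N'|_{M_{r+1}}$, so
$$\dim\big(N(I,I)|_{M_{r+1}}\big)\le|P|+|S\cap M_{r+1}|-|U_0|.$$
The pair $\big(S\cup M_L^c,\ (I'\setminus U)\cup U_0\big)$ is admissible. Its space is again $N'$, because the rows in $U$ involve only columns in $M_{r+1}$. By (13), the profile of $U\setminus U_0$ vanishes on $\Gamma(E)$. The profile of $U$ equals $\pi_I$ on $\Gamma(E)\cap B_r$. Hence $\liminf|U_0|/k\ge\int_{\Gamma(E)\cap B_r}\pi_I$. Since $\pi_S\le\pi_I1_E$ on $B_L$, (14) follows. ∎

*Proof of Theorem 1.* Moving one point changes the rank by at most two. By McDiarmid's inequality and the Borel–Cantelli lemma, it suffices to prove convergence in mean. By coupling, $\mathbf E\operatorname{rank}A/n$ is Lipschitz in $\mu$ for the total variation distance.

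(a) Take $h=1$. By Strassen's theorem [13, Theorem 11] and regularity of $\mu$, the maximum in (5) exists and equals $1-\kappa$, where
$$\kappa=\sup_{F\text{ compact}}\big(\mu(F)-\mu(F+\mathbb S)\big).$$
This is also Lipschitz in $\mu$. So we may assume that the density is bounded and supported in $B_{L-1}$, with the origin in its support.

Let $F$ and $F'\subseteq(F+\mathbb S)^c$ be compact. Distances between these sets are bounded away from one. The submatrix with rows in $F'$ and columns in $F$ thus consists of boundedly many constant blocks and has bounded rank. Hence $\limsup\operatorname{rank}A/n\le2-\mu(F)-\mu(F')$. Optimizing gives the upper bound $1-\kappa$.

Conversely, along any regular sequence, Lemma 3 with $I=[n]$ and $r=L-1$ gives a subsequence with
$$\limsup\dim\ker A/n\le\mu(E)-\mu(\Gamma(E)).$$
A Lebesgue density point of $E$ and one of $\Gamma(E)^c$ cannot be at distance one. Thus $\mu(F+\mathbb S)\le\mu(\Gamma(E))$ for each compact set $F$ of density points of $E$. It follows that $\mu(E)-\mu(\Gamma(E))\le\kappa$.

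(b) We may assume that $p$ is a step function on finitely many cubes. For the uniform distribution on a cube whose rescaled side is an even integer $L$, the maximum in (5) is one: exchange neighbouring slabs of width one. Pack the rescaled cubes of $p$ with cubes of side $L$ separated by gaps of width two. Their sample points give a block diagonal submatrix, and the expected size of each block tends to infinity. By (a), $\liminf\mathbf E\operatorname{rank}A/n\ge(L/(L+2))^d$. Let $L\to\infty$. ∎

### 2.4 A dichotomy for null vectors

Assume (D), put $\Omega_h=\Omega/h$, and take $h_0\le1$ small. By convexity there is $\alpha\in(0,\frac12)$ such that each $x\in\Omega_h$ has a point $y(x)$ with $|y(x)-x|=1$ and $B(y(x),2\alpha)\subseteq\Omega_h$. Moreover,
$$\big|\big(B(x,1)\,\triangle\,B(x-u,1)\big)\cap B(y(x),\alpha)\big|\ge c|u|\qquad(|u|\le1). \tag{15}$$
Indeed, the left side is continuous and positive for $u\ne0$, and as $u\to0$ it is asymptotic to the integral of $|a\cdot u|$ over a spherical cap.

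**Lemma 4.** *There is $c_0>0$ such that $\int_{\Gamma(E)}q\ge(1+c_0)\int_Eq$ for all avoiding sets $E$ and all $h\le h_0$.*

*Proof.* Let $F$ be bounded and avoiding. Let $a,b\in\mathbb S$ satisfy $|a-b|=1/m$ with $m\in\mathbb N$. Since $m(a-b)$ is a unit vector,
$$2|F|=|F\triangle(F+m(a-b))|\le m\,|(F+a)\triangle(F+b)|.$$
Hence $|(F+a)\cup(F+b)|\ge(1+1/m)|F|$.

Near each point of $\Omega$ there is a common cap of inward directions. A partition of unity therefore gives a finite decomposition $p=\sum_lp_l$ into continuous functions $p_l\ge0$ on $\Omega$, an integer $m$, and unit vectors with $|a_l-b_l|=1/m$, with the following property. For $q_l=p_l(h\,\cdot)$ and small $h$, the points $x+a_l$ and $x+b_l$ lie in $\Omega_h$ whenever $q_l(x)>0$. Such a step changes $q_l$ by at most $\eta$, where $\eta\to0$ as $h\to0$.

Apply the first paragraph to $F=E\cap\{q_l>s+\eta\}$. Its two translates lie in $\Gamma(E)\cap\{q_l>s\}$. Integration over $s>0$ gives
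$$\int_{\Gamma(E)}q_l\ge(1+1/m)\int_{E\cap\Omega_h}(q_l-\eta).$$
Sum over $l$ and use $\min_\Omega p>0$. ∎

Until Lemma 8 we also assume
$$n=O(k^{d-1}), \tag{16}$$
which will turn out to mean that $\lambda_n$ is bounded. Fix a maximal $1$-separated set $\mathcal X\subseteq\Omega_h$. It has $O(n/k)$ points, and their unit balls cover $\Omega_h$.

Call $v$ *almost null* if $Av$ has at most one nonzero entry. Call it *$\varepsilon$-thin* if each ball $B(x,4)$, $x\in\mathcal X$, contains at most $\varepsilon k$ points $X_i$ with $v_i\neq0$. Call it *$\varepsilon$-full* if the same holds for the points with $v_i=0$.

**Lemma 5.** *For every $\varepsilon>0$, w.h.p. every almost null vector is $\varepsilon$-thin or $\varepsilon$-full.*

*Proof.* It suffices to prove the alternative in each ball separately. Indeed, points of $\mathcal X$ at distance at most two form a connected graph, and the balls of adjacent points share at least $ck$ sample points w.h.p. For small $\varepsilon$, the same alternative then holds everywhere.

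So take a regular sequence with base points in $\mathcal X$, and vectors $v$ with support $S$ and $(Av)_i=0$ for $i\ne i_0$. We must show that $\pi_S=0$ or $\pi_S=\pi$. Along a subsequence, the translated domains converge locally to a convex set $\Omega_\infty$, which equals $\{\pi>0\}$ up to a null set. The property defining $y(x)$ passes to $\Omega_\infty$, and Lemma 4 passes to $\pi$ for bounded sets.

Choose $\gamma\in(0,1)$ with $\Lambda:=(1-\gamma)(1+c_0)>1$, and fix an integer $r\geq1$. Select $T\subseteq M_r\setminus S$ with profile $\gamma(\pi-\pi_S)1_{B_r}$, by taking a proportion $\gamma$ of these indices in each cell of a grid of mesh $k^{-1/(2d)}$. Put $I=[n]\setminus T$, so that $\pi_I\ge(1-\gamma)\pi$.

Apply Lemma 3 with $L=r+1+2j$, and write $m(s)=\int_{E\cap B_s}\pi$. The right side of (14) is nonnegative, and $\Gamma(E\cap B_{s-1})\subseteq\Gamma(E)\cap B_s$. Lemma 4 therefore gives
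$$m(s+1)\ge\Lambda\,m(s-1)\qquad(1\le s\le L-1).$$
Thus $m(r+1)\le CL^d\Lambda^{-j}$, which tends to zero as $j\to\infty$. By (14) and a diagonal argument,
$$\dim\big(N(I,I)|_{M_{r+1}}\big)=o(k).$$

The space $N(I,I\setminus\{i_0\})$ contains $v$ and is larger by at most one dimension. The rows in $T\setminus\{i_0\}$ involve only coordinates in $M_{r+1}$. As functionals on this space, they are therefore spanned by a subset $T_0$ of size $o(k)$. For $R=(I\setminus\{i_0\})\cup T_0$ we have
$$S\subseteq S(I,R),\qquad T\setminus(T_0\cup\{i_0\})\subseteq T(I,R).$$
Since $r$ was arbitrary, (13) shows that $\pi_S=\pi$ a.e. on $\Gamma(F)$, where $F=\{\pi_S>0\}$.

Applying this to $a$ and $-a$ gives, for every $a\in\mathbb S$,
$$1_F(x)=1_F(x+a)\quad\text{for a.e. }x\in\Omega_\infty\cap(\Omega_\infty-a).$$
Near an interior point of $\Omega_\infty$, every sufficiently fine mollification $g$ of $1_F$ thus satisfies $g(x)=g(x+a)$ for all $a$ in a fixed cap. Differentiating in $x$ and in $a$ shows that $\nabla g(x)=\nabla g(x+a)$ is parallel to every such $a$. So it vanishes, and $1_F$ is a.e. constant on $\Omega_\infty$. Either $\pi_S=0$, or $\Gamma(F)\supseteq\Omega_\infty$ and $\pi_S=\pi$. ∎

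### 2.5 Null vectors with small support

Let $\Sigma_\ell=\{z:||z|-1|\le\ell\}$ with $\ell\le\alpha$. For $|x|\le3$ put
$$G(x)=|x|^{-1}\quad(d\ge3),\qquad G(x)=|x|^{-1}\,\big||x|-2\big|^{-1/2}\quad(d=2),$$
and let $G=0$ elsewhere. Then $|\{G>s\}|\le Cs^{-d}$, and
$$|\Sigma_\ell\cap(\Sigma_\ell+x)|\le C\min\{\ell^2G(x),\ \ell^{3/2}|x|^{-1/2}\}. \tag{17}$$
To see this, write a point of the intersection as $ra$ with $a\in\mathbb S$. The coordinate $a\cdot x/|x|$ lies within $C\ell/|x|$ of $|x|/2$. Under surface measure it has a bounded density for $d\ge3$ and the arcsine density for $d=2$.

Let $v$ have support $S$, and let $u$ and $\Delta\subseteq\Sigma_\ell$ be as in the proof of Lemma 1, now with this $\ell$. For $j\in S$ put
$$U_j=\big((X_j+\Delta)\cap B(y(X_j),\alpha)\big)\setminus\bigcup_{j'\in S\setminus\{j\}}(X_{j'}+\Sigma_\ell).$$
These sets are disjoint, and $f_v(z+u)-f_v(z)=\pm v_j\ne0$ on $U_j$. Hence
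$$|\{f_v\ne0\}\cap\Omega_h\cap B(x,3)|\ge\tfrac12\sum_{j\in S,\ X_j\in B(x,1)}|U_j|. \tag{18}$$

Put $b=1/40$. Call a pair $i\ne j$ *close* if $|X_i-X_j|\le\varrho:=k^{-1+5b}$. Let $W$ be the span of the vectors $e_i-e_j$ over close pairs.

**Lemma 6.** *There is $\delta>0$ such that w.h.p. the following hold.*

*(a) The close pairs are disjoint, there are $o(n)$ of them, and the corresponding vectors $A(e_i-e_j)$ have disjoint supports.*

*(b) Every $\delta$-thin almost null vector belongs to $W$.*

*Proof.* (a) Put $\varrho'=k^{-1+9b}$. By (16), we have the following expected counts.

* Close pairs: $O(nk\varrho^d)=o(n)$.
* Triples of diameter at most $2\varrho'$: $O(nk^2\varrho'^{2d})=O(k^{1-11d/20})=o(1)$.
* Points lying in the symmetric differences of the windows of two disjoint close pairs: $O(n(k^2\varrho^{d+1})^2)=O(k^{(5-3d)/4})=o(1)$.

Markov's inequality proves (a).

(b) For $x\in\mathcal X$ let $S_x=\{j\in\operatorname{supp}v:X_j\in B(x,4)\}$ and $s_x=|S_x|$. We first show that w.h.p., for all almost null $v$ and all $x$ with $1\le s_x\le k/4$,
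$$k\,|\{f_v\ne0\}\cap\Omega_h\cap B(x,3)|\le C_1s_x\log(k/s_x). \tag{19}$$
Take the rows $i\notin S_x$ with $X_i\in B(x,3)$ and $(Av)_i=0$. Restrict them to the columns $S_x$, and let $R$ index a basis. The set in (19) is contained in
$$Z=\{z\in\Omega_h\cap B(x,3):f_w(z)\ne0\text{ for some }w\in N(S_x,R)\}.$$
This set is determined by the points indexed by $S_x\cup R$, and it contains at most one other sample point.

For fixed index sets, that last event has conditional probability at most $ne^{-ck|Z|}$. The expected number of disjoint index sets of sizes $s$ and at most $s$, with all their points in $B(x,4)$, is at most $(Ck/s)^{2s}$. So (19) fails with probability at most
$$Cn^2\sum_{1\le s\le k/4}(Ck/s)^{2s}(k/s)^{-cC_1s}.$$
This tends to zero for large $C_1$, by (16) and because $(k/s)^s\ge k$.

Next put $\beta=b/(2d)$. Call $j$ *exceptional* if $G(X_j-X_{j'})>k^{1-\beta}$ for some $j'\ne j$. The expected number of exceptional indices is $O(nk^{1-d+d\beta})=O(k^{b/2})$, so w.h.p. there are at most $k^b$. Also, w.h.p. for all $j$,
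$$\sum_{j'\ne j}\min\{G(X_j-X_{j'}),k^{1-\beta}\}^{1+\beta}\le Ck.$$
This follows from Chernoff's bound, since the mean is $O(k)$ and the terms are at most $k^{1-\beta^2}$.

Let $v$ be $\delta$-thin and almost null, with support $S$. Choose $x\in\mathcal X$ whose unit ball contains the largest number $s_0$ of points of $S$. Then $s_{x'}\le Cs_0$ for all $x'\in\mathcal X$. Suppose that $s_0>2k^b$, and put $s=s_x$ and $\vartheta=\beta/(1+\beta)$. For nonexceptional $j\in S$ with $X_j\in B(x,1)$, Hölder's inequality gives
$$\sum_{j'\in S\setminus\{j\}}G(X_j-X_{j'})\le Ck(s/k)^{\vartheta}.$$
Take $\ell=c'k^{-1}(k/s)^\vartheta$ with $c'$ small. By (15) and (17), $|U_j|\ge c\ell$ for these $j$. Now (18) and (19) give $(k/s)^\vartheta\le C\log(k/s)$. This is impossible for $s\le\delta k$ if $\delta$ is small.

Hence $s_{x'}\le Ck^b$ for all $x'$, and the right side of (19) is always $O(k^b\log k)$.

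Suppose that $j\in S$ has no close partner in $S$, and take $\ell=k^{-1+2b}$. By (17), the other shells remove from $U_j$ a volume $O(k^b\ell\sqrt{\ell/\varrho})=o(\ell)$. So $k|U_j|\ge ck^{2b}$, contradicting (19). Thus $S$ is a union of close pairs.

For such a pair $j,j'$ take $\ell=k^{-1+6b}$. All other points are at distance at least $\varrho'$ from $X_j$. Outside a subset of volume $O(\varrho+k^b\ell\sqrt{\ell/\varrho'})=o(\ell)$, we have $f_v(z+u)-f_v(z)=\pm(v_j+v_{j'})$ on $(X_j+\Delta)\cap B(y(X_j),\alpha)$. As before, (19) forces $v_j+v_{j'}=0$. ∎

### 2.6 The invertibility threshold

Choose $\varepsilon_n\to0$ so slowly that Lemma 5 holds with $\varepsilon_n$, both for the whole sample and for its first $n-1$ points. From now on *full* means $\varepsilon_n$-full. A full vector has $o(n)$ zero entries. By Lemmas 5 and 6, w.h.p. every almost null vector is full or lies in $W$.

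**Lemma 7.** *The event $\mathcal E$ that $A$ has a full null vector has probability tending to zero.*

*Proof.* Fix an integer $t\ge2$ and let $\Theta=\{z:||z|^d-1|\le t^{-2}/k\}\subseteq\Sigma_{1/k}$. Call $i$ *marked* if $B(X_i,2)\subseteq\Omega_h$ and exactly $t$ other points lie in $X_i+\Theta$. For small $h_0$, the probability $g_n$ of being marked is bounded below by a positive constant depending on $t$.

By (17), the counts in the shells about $X_1$ and $X_2$ are asymptotically independent Poisson variables, given these two points. So the proportion of marked indices is $g_n+o(1)$ in $L^2$. By exchangeability,
$$g_n\mathbf P(\mathcal E)\le\mathbf P\{n\text{ is marked and }n\in\operatorname{supp}\ker A\}+o(1). \tag{20}$$

*A quadratic equation.* Write
$$A=\begin{pmatrix}A'&a\\a^T&1\end{pmatrix}.$$
If $A'$ has a null vector with more than $n/2$ nonzero entries, choose one, $w$, as a function of $A'$, and put $(\Xi,\xi)=(ww^T,0)$. Otherwise put $(\Xi,\xi)=(A'^\dagger,1)$. If $n\in\operatorname{supp}\ker A$, then $A'y=-a$ and $a^Ty=-1$ for some $y$. In both cases it follows that
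$$a^T\Xi a=\xi. \tag{21}$$

We claim that w.h.p. only $o(nk)$ pairs $i,j<n$ with $|X_i-X_j|\le3$ have $\Xi_{ij}=0$. W.h.p. each point has $O(k)$ others within this distance. In the first case $w$ is full, and the claim follows. In the second case $\ker A'\subseteq W$, with $W$ formed from the first $n-1$ points. So $A'\Xi e_i=e_i$ for every $i$ outside the close pairs. These columns $\Xi e_i$ are linearly independent and almost null. At most $\dim W=o(n)$ of them lie in $W$, and the others are full. This proves the claim.

The point $X_n$ is independent of the others. By (17), for every $s>0$ the probability that $X_n+\Theta$ contains two distinct points $X_i,X_j$ with $\Xi_{ij}=0$ is at most
$$o(1)+\frac C{nk}\Big(s\cdot o(nk)+nk\int_{\{G>s\}}G\Big).$$
Since $G$ is integrable, this probability tends to zero.

*Independent bits.* Condition on $X_n$, on $n$ being marked, and on the set $J$ of the $t$ indices in its shell. The radial reflection of $X_n+\Theta$ that changes the sign of $|z-X_n|^d-1$ preserves volume. It exchanges the parts of the shell inside and outside the window of $X_n$.

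Condition further on the points outside $J$, and on the unordered pair formed by each $X_j$, $j\in J$, and its reflection. The bits $a_j$, $j\in J$, are now independent. By uniform continuity and positivity of $p$, each equals one with probability $\frac12+o(1)$.

All $2^t$ outcomes give the same matrix $A'$, unless
$$\big||X_j-X_l|-1\big|\le4t^{-2}/k\quad\text{for some }j\in J,\ l<n.$$
Given that $n$ is marked, this has probability at most $C/t+o(1)$: the indices $l\notin J$ contribute $Ct\cdot t^{-2}$, and those in $J$ contribute $o(1)$. Outside this event and the negligible event above, (21) is a fixed quadratic equation in the $t$ bits with all mixed coefficients nonzero. The Costello–Tao–Vu inequality and (20) give
$$g_n\mathbf P(\mathcal E)\le g_n(Ct^{-1/8}+C/t)+o(1),$$
with $C$ independent of $t$. Let $n\to\infty$ and then $t\to\infty$. ∎

It remains to count twins. We no longer assume (16). For a Borel set $V\subseteq\Omega_h$, let $\tau(V)$ be the number of twin pairs $i<j$ with $X_i\in V$.

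**Lemma 8.** *We have $\mathbf E\tau(V)\asymp k^{2-d}|V|$, and Theorem 2(c) holds. If $V=V_n$ and $\mathbf E\tau(V)\to\lambda\in(0,\infty)$, then $\tau(V)$ converges in distribution to Poisson$(\lambda)$.*

*Proof.* Points $x$ and $x+w/k$ are twins exactly when $|w|\le k$ and the symmetric difference of their windows contains no sample point. Let $m(x,w)$ be $k$ times the integral of $q$ over this difference. By (15), $m(x,w)\asymp|w|$. Moreover,
$$\mathbf E\tau(V)=\frac{n-1}{2n}\,k^{2-d}\int_V\int_{|w|\le k}q(x)\,q(x+w/k)\Big(1-\frac{m(x,w)}n\Big)^{n-2}dw\,dx.$$
This gives the stated order. If $h\to0$ and $hx$ is a fixed interior point of $\Omega$, then $m(x,w)\to2\omega_{d-1}p(hx)|w|$. Dominated convergence and $\int e^{-c|w|}dw=d!\,\omega_dc^{-d}$ give (6).

For the last assertion, note that $|V|\asymp k^{d-2}$, and consider the $r$-th factorial moment. Tuples of disjoint pairs give the $r$-fold version of the integral above, with the union of the $r$ symmetric differences required to be empty. Its integrand is at most $C\exp(-c\max_l|w_l|)$. Fix bounded $w_l$. Outside a proportion $o(1)$ of $V^r$, these differences contain none of the $2r$ points, and by (17) they overlap in volume $o(1/k)$. So disjoint pairs contribute $\lambda^r+o(1)$.

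Any other tuple forms a graph with $s$ vertices and $j$ components, where $s>2j$. Integrating along a spanning forest, with one root in $V$ for each component, bounds its contribution by
$$C(k|V|)^jk^{(1-d)(s-j)}=O\big(k^{(1-d)(s-2j)}\big)=o(1).\qquad∎$$

*Proof of Theorem 2.* Part (c) is in Lemma 8, and it reads $\lambda_n\asymp nk^{1-d}$. Passing to subsequences, we may assume that $\lambda_n$ has a limit in $[0,\infty]$.

If the limit is finite, then (16) holds. By Lemmas 5–7, w.h.p. $\ker A\subseteq W$. In particular every twin pair is close. By Lemma 6(a), a vector in $W$ is null exactly when it involves only twin pairs. Together with Lemma 8, or Markov's inequality if $\lambda_n\to0$, this proves (b), and (a) in this case.

If $\lambda_n\to\infty$, fix $\lambda$ and choose $V$ with $\mathbf E\tau(V)=\lambda$. Twins make $A$ singular, so $A$ is invertible with probability at most $e^{-\lambda}+o(1)$. Let $\lambda\to\infty$. ∎

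### 2.7 Instability of the inversion method

We return to (2). The next result includes $d=1$ and holds uniformly in the bandwidth.

**Proposition 1.** *Let $d\ge1$ and assume (D). Let $(Kf)(x)=\langle f,\varphi_x\rangle_{H_1}$, where $x\mapsto\varphi_x$ is bounded and measurable and $\varphi_{X_1},\dots,\varphi_{X_n}$ are almost surely linearly independent. Suppose that $\operatorname{Var}\{Y\mid X\}$ is bounded away from zero. Use the weights (3), with $Q_n^h$ taking values either in $L^2_\mu$ or in $L^2$ of the empirical measure. Then there are $c,h_0>0$ such that*
$$\mathbf E\|\hat f_n^h-f^\dagger\|_{H_1}^2\ge cn\qquad\text{for all }n\text{ and all }h\le h_0.$$

*Proof.* Let $r$ be the rank of $Q_n^h$ on $\mathbb R^n$, and let $\Pi$ project onto the orthogonal complement of its null space. The map $K_nf=((Kf)(X_i))_i$ is onto, so $\hat f_n^h=(\Pi K_n)^\dagger\Pi(Y_i)_i$. Taking the conditional variance and applying the Cauchy–Schwarz inequality to the singular values gives
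$$\mathbf E\{\|\hat f_n^h-f^\dagger\|^2\mid X_1,\dots,X_n\}\ge c\|(\Pi K_n)^\dagger\|_{HS}^2\ge\frac{cr^2}{\|\Pi K_n\|_{HS}^2}\ge\frac{c'r^2}n.$$
It remains to show that $\mathbf Er\ge cn$. Since $r\ge1$, we may assume that $n$ is large.

For values in $L^2_\mu$ we have $r=n$ almost surely, because each set $U_j$ in (18) has positive volume for small $\ell$.

In the empirical case, $r=\operatorname{rank}A$. If $k\le1/\alpha$, the expected number of points that are alone in their windows is at least $cn$, which suffices. Otherwise take $\ell=1/k$ and $m=\lfloor n/2\rfloor$, and form the sets $U_j$ with $S=[m]$. Then $|U_j|\le C/k$, while (15) and independence give $\mathbf E|U_j|\ge c/k$.

Let $r_i$ be the rank of the submatrix with columns $[m]$ and rows $m+1,\dots,m+i$. Its kernel contains a vector $v\in\mathbb R^m$ with at most $r_i$ zero entries. The next row increases the rank if $f_v(X_{m+i+1})\ne0$. As in (18), this has conditional probability at least $c(k/n)\sum_{j\in\operatorname{supp}v}|U_j|$. Hence
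$$\mathbf Er_{i+1}-\mathbf Er_i\ge c-C\,\mathbf Er_i/n,$$
and therefore $\mathbf Er_m\ge c'n$. ∎

**Remark 2.** The assumptions on $K$ hold for Volterra operators on $L^2(0,T)$ with a continuous kernel that does not vanish on the diagonal. For smooth kernels of this type and uniform design, partitioning weights give a convergent method [9, Corollary 1]. By Proposition 1, window weights give a divergent one for every sequence $h(n)\to0$.

## 3 Conclusions and Remarks

Partitioning and moving window estimates behave alike in regression, but they are very different discretization operators. For $d\ge2$ and any design density, the usual consistency conditions $h\to0$ and $nh^d\to\infty$ force the window estimate to keep $n-o(n)$ dimensions of the data. Under (D), the absence of twins is asymptotically necessary and sufficient for it to keep all of them.

Two questions remain open. When $\lambda_n\to\infty$ we have shown that $A$ is singular, but we have not identified its whole null space. Our argument also gives no useful lower bound on the smallest singular value of $A$, which would measure how stably the raw data can be recovered from the fitted values.
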